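\documentclass[11pt,abstract=on]{scrartcl}
\usepackage[a4paper,left=30mm,right=30mm,top=20mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abc}{\textsc{abc}}

\title{A Short Convergence Proof for Approximate Bayesian Computation with Path Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

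\begin{document}
\maketitle

\begin{abstract}
\noindent Signature \abc{} compares simulated and observed time series through the distance between their path signatures. Its main guarantee, due to Dyer, Cannon and Schmon, is that this distance is continuous and vanishes only at the data, and that the approximate posterior tends to the true one as the tolerance vanishes. Their proof rests on the uniqueness theorem for signatures and on Lyons' extension theorem. In this paper, we replace these with Lagrange interpolation and a telescoping product. The argument needs no time coordinate in feature space, so it covers the Gaussian kernel used in practice. Read literally, the guarantee fails for some degenerate kernels. We prove injectivity and convergence under conditions that are necessary as well as sufficient, and verify them for the standard kernels.
\end{abstract}

\section{Introduction}

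When a model can be simulated but its likelihood cannot be evaluated, approximate Bayesian computation (\abc) keeps those parameters whose simulated output falls within a tolerance $\varepsilon$ of the data. For time series, \citet{dyer} measure this discrepancy by mapping the observations into a Hilbert space, joining them into a polygonal path, and comparing the signatures of the two polygons.

Their main theoretical result, made up of their Propositions 2--4, says that nothing is lost in doing so: the discrepancy is continuous, it vanishes only at the data, and the \abc{} posterior converges to the true posterior as $\varepsilon\to0$. The hard part is injectivity, which they deduce from the uniqueness theorem for signatures of rough paths \citep{bgly}. Continuity is derived from the extension theorem \citep{lq}, and convergence is quoted from \citet{bernton}.

We give a direct proof, based on the following observation. Two polygons have finitely many vertices between them, so some linear functional $\ip{f}{\cdot}$ separates those vertices. Every real function $\chi$ on the vertices is then a polynomial in that functional. A short calculation shows that, for either polygon, with vertices $a_0,\dots,a_n$ say, the vector
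\begin{equation}\label{eq:idea}
\sum_{i=1}^n\{\chi(a_i)-\chi(a_{i-1})\}\,\frac{a_i-a_{i-1}}{\ip{f}{a_i-a_{i-1}}}
\end{equation}
is the same linear function of the signature. Injectivity follows by taking for $\chi$ two indicator functions. The complete argument is in Section~\ref{app:inj}.

The original statements need some qualification, since under their literal hypotheses each has a counterexample (Section~\ref{sec:examples}). Continuity always holds, but it need not be uniform unless the feature map is uniformly continuous. Injectivity and convergence each need one further condition, and we show that ours cannot be weakened. For the Gaussian kernel, the default choice of \citet{dyer}, all three conclusions hold as they state them (Corollary~\ref{cor:gauss}).

\subsection{Signature uniqueness background}

We summarise here the existing routes to injectivity and the ideas that we borrow.

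\paragraph{General uniqueness theorems} Following \citet{chen}, \citet{hl} prove that the signature determines a path of bounded variation up to tree-like equivalence. They also treat polygons separately, by developing them into hyperbolic space. \citet{bgly} extend the theorem to rough paths. Recently, \citet{stt} have given an elementary proof using the Stone--Weierstrass theorem and winding numbers, and \citet{schell} another that views the signature as the moments of a vector measure. These results are far more general than ours. However, they identify a path only up to an equivalence that forgets the sample points, so a further argument is needed to recover the data. We share with them the idea of testing a signature against polynomial one-forms, but need no approximation theorem, shuffle product or tree.

\paragraph{Time moments} The simplest earlier argument that we know applies when time is a linear coordinate of the path. The signature then contains the moments $\int t^k\,\dd h_t$, and these determine $h$ because polynomials are dense; see \citet[Lemma 2.6]{cgs} and \citet[Proposition 1.2.4]{cs}. This is the closest precursor of our proof. It does not apply when a Gaussian kernel acts on the pairs $(t,x)$: every function in that reproducing kernel Hilbert space vanishes as $|x|\to\infty$, so none equals $t$. Our change is to use, in place of time, a functional chosen for the two sequences being compared. When a time coordinate does exist, the proof reduces to one substitution, Equation~\eqref{eq:inverse}.

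\paragraph{Shape from moments} Suitable moments of a polygonal region are sums over its corners \citep{davis}. \citet{mvkw} combine this with Prony's annihilating polynomial to reconstruct polygons, and \citet{glpr} recover polytopes from moments in generic directions. Equation~\eqref{eq:idea} is an analogue for polygonal paths, and Section~\ref{app:shrink} uses Prony's device.

\section{Path signatures}

Let $\cH$ be a real Hilbert space and $h:[0,T]\to\cH$ a continuous path of finite length $\ell$. Its signature is $\Sig(h)=(1,S_1(h),S_2(h),\dots)$, where
\[
S_m(h)=\int_{0<s_1<\dots<s_m<T}\dd h_{s_1}\otimes\dots\otimes\dd h_{s_m}\in\cH^{\otimes m}.
\]
For a series $A=(A_m)_{m\ge0}$ we write $\|A\|^2=\sum_m\|A_m\|^2$ and $|A|=\sum_m\|A_m\|$. Then $\|A\|\le|A|$, and $|AB|\le|A|\,|B|$ for the product $(AB)_m=\sum_kA_k\otimes B_{m-k}$.

\subsection{Basic properties of path signatures}

We use three standard consequences of the definition. A segment with increment $v$ has signature $\exp(v)=(v^{\otimes m}/m!)_{m\ge0}$. The volume of the simplex gives $\|S_m(h)\|\le\ell^m/m!$, so $|\Sig(h)|\le e^\ell$. Splitting the simplex shows that the signature of a concatenation is the product of the signatures (Chen's identity).

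Products are compared by exchanging one factor at a time: if $|A^{(i)}|,|B^{(i)}|\le e^{\ell_i}$ and $|A^{(i)}-B^{(i)}|\le\delta_ie^{\ell_i}$, then
\begin{equation}\label{eq:tel}
|A^{(1)}\cdots A^{(n)}-B^{(1)}\cdots B^{(n)}|\le e^{\ell_1+\dots+\ell_n}(\delta_1+\dots+\delta_n).
\end{equation}

\subsection{Path signatures of sequences}

Let $\cX=\mathbb R^d$, and fix times $0=t_0<t_1<\dots<t_n=T$ and a basepoint $x_0=y_0\in\cX$. Let $\kappa$ be a kernel on $[0,T]\times\cX$ with feature map $\phi$ into $\cH$. Our standing assumptions are those of \citet{dyer}:
\[
\phi\text{ is continuous and injective, and }\|\phi\|\le R<\infty.
\]
For $\bx=(x_1,\dots,x_n)\in\cX^n$, let $\Sig(\bx)$ be the signature of the polygon with vertices and edges
\[
a_i=\phi(t_i,x_i)\quad(0\le i\le n),\qquad v_i=a_i-a_{i-1}\quad(1\le i\le n).
\]
Thus $\Sig(\bx)=\exp(v_1)\cdots\exp(v_n)$. For the observed sequence $\by$, we write $b_i$ and $w_i$ in place of $a_i$ and $v_i$. Note that $a_0=b_0$, and that vertices with different indices are distinct, whichever polygons they belong to.

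\begin{Definition}
The kernel is \emph{clocked} if some $f\in\cH$ satisfies $\ip{f}{\phi(t,x)}=t$ for all $(t,x)$. It is \emph{normalised} if $\|\phi\|$ is constant.
\end{Definition}

\citet{dyer} describe time augmentation both for paths (their Section 2.1.2) and for sequences (their Section 2.3.2). Our setting includes both. Appending time to the lifted path corresponds to $\phi(t,x)=(t,\phi_0(x))$, which is always clocked. Applying a Gaussian kernel to the augmented sequence gives a normalised kernel.

\section{Guarantees for Signature ABC}\label{sec:results}

Given a prior $\pi$ and a simulator with density $p(\bx\mid\bth)$, set
\[
\cD(\by,\bx)=\|\Sig(\bx)-\Sig(\by)\|^2,\qquad
\cA_\varepsilon=\{\bx\in\cX^n:\cD(\by,\bx)\le\varepsilon\}.
\]
The Signature \abc{} posterior is
\[
\pi_\varepsilon(\dd\bth\mid\by)\propto\pi(\dd\bth)\int_{\cA_\varepsilon}p(\bx\mid\bth)\,\dd\bx .
\]

\subsection{Behaviour as $\varepsilon\to0$ for fixed $n$}

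We begin with the two properties of the discrepancy, which correspond to Propositions 3 and 4 of \citet{dyer}.

\begin{Proposition}\label{prop:cont}
For all $\bx,\bx'\in\cX^n$,
\[
|\cD(\by,\bx)-\cD(\by,\bx')|\le8ne^{4nR}\max_i\|\phi(t_i,x_i)-\phi(t_i,x_i')\|.
\]
Hence $\cD(\by,\cdot)$ is continuous, and is uniformly continuous if $\phi$ is.
\end{Proposition}

The proof is in Section~\ref{app:cont}. There is an evident obstruction to injectivity: a vertex in the middle of a straight stretch can slide along it without changing the signature. The next result says that there is no other.

\begin{Proposition}\label{prop:inj}
The sequence $\by$ is the only $\bx\in\cX^n$ with $\Sig(\bx)=\Sig(\by)$ if and only if the following holds:
\begin{itemize}
\item[\textup{(L)}] there are no $1\le j<n$ and $x\ne y_j$ for which the four points $b_{j-1}$, $b_j$, $b_{j+1}$ and $\phi(t_j,x)$ lie on a line.
\end{itemize}
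Condition \textup{(L)} holds for every $\by$ if the kernel is clocked or normalised.
\end{Proposition}

The proof is in Section~\ref{app:inj}. In particular, when time is appended to the lifted path, injectivity needs nothing beyond the standing assumptions.

We turn to the posterior. Call a model \emph{regular} if each $p(\cdot\mid\bth)$ is a continuous Lebesgue density, $\int p(\by\mid\bth)\,\pi(\dd\bth)>0$, and there are $M,\bar\varepsilon>0$ such that $p(\cdot\mid\bth)\le M$ on $\cA_{\bar\varepsilon}$ for $\pi$-almost all $\bth$. These are the conditions of \citet[Proposition 2]{dyer}, together with the requirement that the true posterior be defined. Let $\cB\subset\cX^n$ be the closed unit ball about $\by$.

\begin{Theorem}\label{thm:main}
Assume \textup{(L)}. If
\begin{itemize}
\item[\textup{(V)}] $\vol(\cA_\varepsilon\setminus\cB)/\vol(\cA_\varepsilon\cap\cB)\to0$ as $\varepsilon\to0$,
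\end{itemize}
then $\pi_\varepsilon(\cdot\mid\by)\to\pi(\cdot\mid\by)$ in total variation for every regular model. If \textup{(V)} fails, there is a regular model for which even weak convergence fails.
\end{Theorem}

The proof is in Section~\ref{app:main}. Condition (V) says that distant sequences make up a negligible part of the acceptance region. For the usual kernels they are eventually absent from it.

\begin{Proposition}\label{prop:shrink}
Suppose that the kernel is clocked or normalised, and that $\phi^{-1}$ is continuous on the image of $\phi$. Then $\cD(\by,\bx)\to0$ implies $\bx\to\by$. In particular, \textup{(V)} holds.
\end{Proposition}

The proof is in Section~\ref{app:shrink}. Consider now a kernel of the form $k(|z-z'|)$ with $k$ continuous and strictly decreasing, such as a Gaussian, Laplace or Mat\'ern kernel. The squared distance between the features of $z$ and $z'$ is $2\{k(0)-k(|z-z'|)\}$. The feature map therefore has constant norm, is uniformly continuous and injective, and has a continuous inverse. Combining the results above gives the following.

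\begin{Corollary}\label{cor:gauss}
For such a kernel, with time appended either before or after the lift, and for every $\by$, the function $\cD(\by,\cdot)$ is uniformly continuous and vanishes only at $\by$. Moreover, $\pi_\varepsilon(\cdot\mid\by)\to\pi(\cdot\mid\by)$ in total variation for every regular model.
\end{Corollary}

\subsection{Behaviour as $n\to\infty$ for fixed $\varepsilon$}

Inequality~\eqref{eq:tel} also gives the second guarantee of \citet[Proposition 5]{dyer}. For paths, write $\cD(h,g)=\|\Sig(h)-\Sig(g)\|^2$.

\begin{Proposition}\label{prop:mesh}
Let the observation $g$ and the simulator output $h$ be continuous paths of finite length in $\cH$, and let $\mathbb P$ be the joint law of $(\bth,h)$. Let $g^k$ and $h^k$ be their linear interpolations along partitions whose meshes tend to zero. If
\[
\mathbb P\{\cD(h,g)=\varepsilon\}=0<\mathbb P\{\cD(h,g)<\varepsilon\},
\]
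then the law of $\bth$ given $\cD(h^k,g^k)\le\varepsilon$ converges in total variation to its law given $\cD(h,g)\le\varepsilon$.
\end{Proposition}

The proof is in Section~\ref{app:mesh}. The original proof also uses both conditions on $\mathbb P$, although its statement omits them. The second ensures that the limit is defined, and Section~\ref{ex:atom} shows that the first cannot be dropped.

\section{Examples}\label{sec:examples}

The following examples explain the qualifications in Section~\ref{sec:results}; the proofs do not depend on them. In each, the kernel is the Euclidean inner product of the given features. In the first three, $d=1$, the basepoint is $0$, and $\phi$ is smooth, bounded and injective.

\subsection{Continuity need not be uniform}

Let $n=T=1$, $y_1=0$ and $\phi(t,x)=(t,\psi(x))$ with $\psi(0)=0$. Both polygons are segments, and
\begin{equation}\label{eq:F}
\cD(\by,x)=F(\|\psi(x)\|^2),\qquad F(r)=\sum_{m\ge1}\frac{(1+r)^m-1}{(m!)^2}.
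\end{equation}
Here $F(0)=0$ and $F'\ge1$ on $[0,\infty)$. Take $\psi(x)=(\arctan x,\sin(x^2))$. The values of $\cD(\by,\cdot)$ at $\sqrt{k\pi}$ and $\sqrt{k\pi+\pi/2}$ differ by at least $1$, while the distance between these points tends to zero.

\subsection{A sliding vertex}

Let $n=2$, $t_i=i$ and
\[
\phi(t,x)=\bigl(t+s,\;2s+\sin\{\pi(t+s)\}\bigr),\qquad s=\tfrac2\pi\arctan x.
\]
This map is injective, since its first coordinate gives $t+s$ and its second then gives $s$. The sequences $(1,0)$ and $(-1,0)$ both lift to the segment from $(0,0)$ to $(2,0)$, with middle vertices $(3/2,0)$ and $(1/2,0)$. Their signatures are equal.

\subsection{Acceptance far from the data}

In Equation~\eqref{eq:F}, take $\psi(x)=(xe^{-x^2},x^2e^{-x^2})$. Then $\cD(\by,\cdot)$ is uniformly continuous and vanishes only at $0$. It is at least $e^{-2}x^2$ on $[-1,1]$, and at most $Ce^{-x^2}$ everywhere.

Put a uniform prior on $\{0,1\}$, let $p(x\mid0)=\max(1-|x|,0)$, and let $p(\cdot\mid1)$ be the standard Cauchy density. This model is regular. The acceptance probability is $O(\sqrt\varepsilon)$ under $\bth=0$. Under $\bth=1$ it is at least $c/\sqrt{\log(C/\varepsilon)}$ for small $\varepsilon$, because every $x$ with $x^2\ge\log(C/\varepsilon)$ is accepted. The \abc{} posterior therefore tends to the point mass at $1$, whereas the true posterior favours $0$.

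Continuity and injectivity thus do not suffice for convergence, and Proposition 3.1 of \citet{bernton} needs a condition such as (V) when applied to a general discrepancy. Their application to the Wasserstein distance on Euclidean data, whose acceptance regions are bounded, is unaffected.

\subsection{An atom at the tolerance}\label{ex:atom}

Take a feature map equal to the identity on $[0,1]^2$, without augmentation. Let $g\equiv0$, and let $h$ pass linearly through $(0,0),(1,0),(1,1),(1,0)$ at times $0,1/3,1/2,1$. Then $\Sig(h)=\exp((1,0))$; put $\varepsilon=\cD(h,g)$. Each dyadic interpolation $h^k$, $k\ge1$, has the same signature terms as $h$ in the first coordinate alone. It also cuts the corner at time $1/3$, which creates a nonzero mixed term at level two. Hence $\cD(h^k,g)>\varepsilon$. If the simulator returns $g$ for $\bth=0$ and $h$ for $\bth=1$, under a uniform prior, then every discretised posterior is the point mass at $0$. The posterior given $\cD\le\varepsilon$ for the undiscretised paths is the prior.

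\section{Conclusion}

We have derived the guarantees for Signature \abc{} from the definition of the signature. A telescoping product gives continuity and the limit of fine sampling. One polynomial identity gives injectivity whenever it is true, and shows that the acceptance regions shrink to the data for the standard kernels.

\subsection{Future work}

The proof of Proposition~\ref{prop:inj} uses polynomials of degree at most $2n$, so under (L) the first $2n$ levels of the signature already determine $\by$. We have made no attempt to optimise this depth or the constants in Section~\ref{app:shrink}. Sharper bounds could lead to useful rates in $\varepsilon$.

\begin{thebibliography}{99}\small
\bibitem[Bernton et~al.(2019)]{bernton} E.~Bernton, P.~E. Jacob, M.~Gerber and C.~P. Robert. Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81:235--269, 2019.
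\bibitem[Boedihardjo et~al.(2016)]{bgly} H.~Boedihardjo, X.~Geng, T.~Lyons and D.~Yang. The signature of a rough path: uniqueness. \emph{Adv. Math.}, 293:720--737, 2016.
\bibitem[Cass and Salvi(2024)]{cs} T.~Cass and C.~Salvi. Lecture notes on rough paths and applications to machine learning. arXiv:2404.06583, 2024.
\bibitem[Chen(1958)]{chen} K.-T. Chen. Integration of paths---a faithful representation of paths by noncommutative formal power series. \emph{Trans. Amer. Math. Soc.}, 89:395--407, 1958.
\bibitem[Cuchiero et~al.(2022)]{cgs} C.~Cuchiero, G.~Gazzani and S.~Svaluto-Ferro. Signature-based models: theory and calibration. arXiv:2207.13136, 2022.
\bibitem[Davis(1964)]{davis} P.~J. Davis. Triangle formulas in the complex plane. \emph{Math. Comp.}, 18:569--577, 1964.
\bibitem[Dyer et~al.(2021)]{dyer} J.~Dyer, P.~Cannon and S.~M. Schmon. Approximate Bayesian computation with path signatures. arXiv:2106.12555, 2021. Our numbering and comments refer to the version of February 2023. A conference version appears in \emph{PMLR}, 244:1207--1231, 2024.
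\bibitem[Gravin et~al.(2012)]{glpr} N.~Gravin, J.~Lasserre, D.~V. Pasechnik and S.~Robins. The inverse moment problem for convex polytopes. \emph{Discrete Comput. Geom.}, 48:596--621, 2012.
\bibitem[Hambly and Lyons(2010)]{hl} B.~Hambly and T.~Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171:109--167, 2010.
\bibitem[Kir\'aly and Oberhauser(2019)]{ko} F.~J. Kir\'aly and H.~Oberhauser. Kernels for sequentially ordered data. \emph{J. Mach. Learn. Res.}, 20(31):1--45, 2019.
\bibitem[Lyons and Qian(2002)]{lq} T.~Lyons and Z.~Qian. \emph{System Control and Rough Paths}. Oxford University Press, 2002.
\bibitem[Milanfar et~al.(1995)]{mvkw} P.~Milanfar, G.~C. Verghese, W.~C. Karl and A.~S. Willsky. Reconstructing polygons from moments with connections to array processing. \emph{IEEE Trans. Signal Process.}, 43:432--443, 1995.
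\bibitem[Miller and Dunson(2019)]{md} J.~W. Miller and D.~B. Dunson. Robust Bayesian inference via coarsening. \emph{J. Amer. Statist. Assoc.}, 114:1113--1125, 2019.
\bibitem[Rubio and Johansen(2013)]{rj} F.~J. Rubio and A.~M. Johansen. A simple approach to maximum intractable likelihood estimation. \emph{Electron. J. Stat.}, 7:1632--1654, 2013.
\bibitem[Schachermayer et~al.(2026)]{stt} W.~Schachermayer, J.~Teichmann and V.~Tissot-Daguette. An elementary proof of the Hambly--Lyons uniqueness theorem. arXiv:2609.12283, 2026.
\bibitem[Schell(2026)]{schell} A.~Schell. The path signature as a vector measure. arXiv:2612.48865, 2026.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:cont}}\label{app:cont}

\begin{proof}
Let $\delta$ be the maximum in the statement. Corresponding edges $v,v'$ of the two polygons have norm at most $2R$ and differ by at most $2\delta$. Hence $\|v^{\otimes m}-v'^{\otimes m}\|\le2\delta m(2R)^{m-1}$, and so $|\exp(v)-\exp(v')|\le2\delta e^{2R}$. By \eqref{eq:tel}, $\|\Sig(\bx)-\Sig(\bx')\|\le2n\delta e^{2nR}$. All three signatures have norm at most $e^{2nR}$, so the squared distances to $\Sig(\by)$ differ by at most $4e^{2nR}$ times this amount.
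\end{proof}

\subsection{Proof of Proposition \ref{prop:inj}}\label{app:inj}

For a real polynomial $q$, write $q[r,s]=\{q(s)-q(r)\}/(s-r)$, with $q[r,r]=q'(r)$. For $f\in\cH$, put $u(c)=\ip{f}{c-a_0}$ and define a linear map from series to $\cH$ by
\[
\Lambda_{f,q}A=\sum_{m=1}^{\deg q}q^{(m)}(0)\,\bigl(\ip{f}{\cdot}^{\otimes(m-1)}\otimes\mathrm{Id}\bigr)A_m .
\]
Its operator norm is at most $\sum_m|q^{(m)}(0)|\,\|f\|^{m-1}$.

\begin{Lemma}\label{lem:key}
For every $\bx\in\cX^n$,
\[
\Lambda_{f,q}\Sig(\bx)=\sum_{i=1}^nq[u(a_{i-1}),u(a_i)]\,v_i .
\]
\end{Lemma}

\begin{proof}
Let $h$ be the polygon. Pairing the first $m-1$ factors of $S_m(h)$ with $f$ and integrating them out leaves $\int_0^T u(h_t)^{m-1}\,\dd h_t/(m-1)!$. By Taylor's formula, the left-hand side is therefore $\int_0^Tq'(u(h_t))\,\dd h_t$. The $i$th edge contributes $v_i$ times the mean of $q'$ between $u(a_{i-1})$ and $u(a_i)$, and this mean is the divided difference.
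\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inj}]
Suppose that $\Sig(\bx)=\Sig(\by)$ with $\bx\ne\by$, and let $j\ge1$ be the first index with $a_j\ne b_j$. Since $\cH$ is not a finite union of hyperplanes, we can choose $f$ so that $u$ is injective on the finite set $V=\{a_i,b_i:0\le i\le n\}$. By Lagrange interpolation, every $\chi:V\to\mathbb R$ has the form $q\circ u$. Lemma~\ref{lem:key} then gives
\[
\sum_{i=1}^n\{\chi(a_i)-\chi(a_{i-1})\}\frac{v_i}{\ip{f}{v_i}}
=\sum_{i=1}^n\{\chi(b_i)-\chi(b_{i-1})\}\frac{w_i}{\ip{f}{w_i}},
\]
where the denominators are nonzero because consecutive vertices are distinct. Take for $\chi$ first the indicator of $\{a_i,b_i:i\ge j\}$, and then the indicator of $b_j$, which is not a vertex of the polygon of $\bx$. We obtain
\[
\frac{v_j}{\ip{f}{v_j}}=\frac{w_j}{\ip{f}{w_j}}
\qquad\text{and}\qquad
0=\frac{w_j}{\ip{f}{w_j}}-\frac{w_{j+1}}{\ip{f}{w_{j+1}}},
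\]
with the last term absent if $j=n$. As $w_j\ne0$, it follows that $j<n$ and that $v_j$, $w_j$ and $w_{j+1}$ are parallel. Since $a_{j-1}=b_{j-1}$, the points $b_{j-1},b_j,b_{j+1},a_j$ lie on a line, so (L) fails.

Conversely, if (L) fails for $j$ and $x$, let $\bx$ be $\by$ with $y_j$ replaced by $x$. Parallel vectors commute, so
\[
\exp(v_j)\exp(v_{j+1})=\exp(b_{j+1}-b_{j-1})=\exp(w_j)\exp(w_{j+1}),
\]
and $\Sig(\bx)=\Sig(\by)$.

Finally, for a clocked kernel with clock $f$, the line through $b_{j-1}$ and $b_j$ meets the hyperplane $\ip{f}{\cdot}=t_j$ only at $b_j$. For a normalised kernel, the features lie on a sphere, which a line meets at most twice. In both cases (L) holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The first half is the usual dominated convergence argument \citep{rj,bernton}.

\begin{proof}[Proof of convergence]
By Propositions~\ref{prop:cont} and~\ref{prop:inj}, the sets $\cA_\varepsilon\cap\cB$ are compact neighbourhoods of $\by$ that decrease to $\{\by\}$. Their diameters therefore tend to zero, and their volumes $\lambda_\varepsilon$ are positive. Consider
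\[
r_\varepsilon(\bth)=\frac1{\lambda_\varepsilon}\int_{\cA_\varepsilon\cap\cB}p(\bx\mid\bth)\,\dd\bx+\frac1{\lambda_\varepsilon}\int_{\cA_\varepsilon\setminus\cB}p(\bx\mid\bth)\,\dd\bx .
\]
For almost all $\bth$ and $\varepsilon\le\bar\varepsilon$, the first term is at most $M$, and it tends to $p(\by\mid\bth)$ by continuity. The second is at most $M\vol(\cA_\varepsilon\setminus\cB)/\lambda_\varepsilon$, which tends to zero by (V). Hence $r_\varepsilon\to p(\by\mid\cdot)$ in $L^1(\pi)$. Dividing each side by its integral gives convergence of the posteriors in total variation.
\end{proof}

\begin{proof}[Proof that \textup{(V)} is necessary]
If (V) fails, there are $c>0$ and $\varepsilon_k\downarrow0$ with $\sum_k\lambda_{\varepsilon_k}<\infty$, and compact sets $K_k\subset\cA_{\varepsilon_k}\setminus\cB$ of volume $c\lambda_{\varepsilon_k}$. These sets eventually avoid any bounded set, because $\cD(\by,\cdot)$ has a positive minimum on each closed annulus about $\by$. Choose continuous $\beta_k:\cX^n\to[0,1]$ that equal $1$ on $K_k$, vanish at $\by$ and outside the unit neighbourhood of $K_k$, and have integral at most $2c\lambda_{\varepsilon_k}$. Their supports are locally finite, so $\max_k\beta_k$ is continuous, bounded and integrable.

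Let $p(\cdot\mid1)$ be proportional to $\max_k\beta_k$, and let $p(\cdot\mid0)$ be a continuous density supported in $\cB$ and positive at $\by$. With a uniform prior on $\{0,1\}$, the model is regular and its posterior is the point mass at $0$. At tolerance $\varepsilon_k$, however, the acceptance probability is at least $c'\lambda_{\varepsilon_k}$ under $\bth=1$ and at most $C\lambda_{\varepsilon_k}$ under $\bth=0$, for positive constants $c'$ and $C$. So $\pi_{\varepsilon_k}(\{1\}\mid\by)\ge c'/(c'+C)$ for all $k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:shrink}}\label{app:shrink}

\begin{proof}
Fix $1\le j\le n$. It suffices to show that $\min_i\|a_i-b_j\|\to0$ as $\cD(\by,\bx)\to0$. Indeed, continuity of $\phi^{-1}$ then gives $\min_i|(t_i,x_i)-(t_j,y_j)|\to0$. The times are distinct, so the minimum is eventually attained at $i=j$, and $x_j\to y_j$.

If the kernel is clocked, let $f$ be the clock, so that $u(a_i)=t_i$ for every $\bx$. Choose $q$ with $q(t_i)=\min(t_i,t_j)$ for $0\le i\le n$. Lemma~\ref{lem:key} becomes
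\begin{equation}\label{eq:inverse}
\Lambda_{f,q}\Sig(\bx)=a_j-a_0 ,
\end{equation}
and hence $\|a_j-b_j\|\le\|\Lambda_{f,q}\|\,\cD(\by,\bx)^{1/2}$.

If the kernel is normalised, take $f=b_j$, so that $u(b_j)-u(c)=\|b_j-c\|^2/2$ for every feature $c$. Let
\[
q(s)=\prod_{i=0}^n\{s-u(a_i)\}^2\prod_{1\le i\le n,\ i\ne j}\{s-u(b_i)\}^2 .
\]
This polynomial is monic of degree $4n$ with roots in $[-2R^2,2R^2]$, so $\|\Lambda_{f,q}\|$ is bounded independently of $\bx$. A divided difference between two double roots is zero, even when they coincide. Lemma~\ref{lem:key} therefore gives
\[
\Lambda_{f,q}\Sig(\bx)=0,\qquad
\Lambda_{f,q}\Sig(\by)=q(u(b_j))\left(\frac{w_j}{\ip{f}{w_j}}-\frac{w_{j+1}}{\ip{f}{w_{j+1}}}\right),
\]
with the last term absent if $j=n$. The vector in brackets depends only on $\by$ and $j$. It is nonzero because $w_j\ne0$ and three distinct points of a sphere are never collinear. Subtracting and taking norms yields
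\[
\prod_{i=0}^n\|a_i-b_j\|^4\le C_{\by}\,\cD(\by,\bx)^{1/2}
\]
with $C_{\by}$ independent of $\bx$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mesh}}\label{app:mesh}

The estimate below is a variant of the discretisation bound of \citet{ko}, and the final step is as in \citet{md}.

\begin{proof}
Let $\ell$ be the length of $h$, and $\ell_i$ its length over the $i$th interval of the partition. The signatures of this piece and of its chord both have $|\cdot|$-norm at most $e^{\ell_i}$. They agree at levels $0$ and $1$, so they differ by at most $2(e^{\ell_i}-1-\ell_i)\le\ell_i^2e^{\ell_i}$. By Chen's identity and \eqref{eq:tel},
\[
\|\Sig(h^k)-\Sig(h)\|\le\ell e^\ell\max_i\ell_i .
\]
This tends to zero, since the arc length of $h$ is a uniformly continuous function of time. The same holds for $g$, so $\cD(h^k,g^k)\to\cD(h,g)$. As $\mathbb P\{\cD(h,g)=\varepsilon\}=0$, the indicators of the events $E_k=\{\cD(h^k,g^k)\le\varepsilon\}$ converge almost surely, and hence in $L^1$, to that of $E=\{\cD(h,g)\le\varepsilon\}$. Since $\mathbb P(E)>0$, it follows that $\mathbb P(\cdot\mid E_k)\to\mathbb P(\cdot\mid E)$ in total variation.
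\end{proof}

\end{document}
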